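\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{titlesec,cite,hyperref}

\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\Ot}{\tilde{\mathcal O}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ortho}{ortho}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\titleformat{\subsection}[runin]{\em}{\thesubsection.}{.5em}{}

\begin{document}

\title{Random Wavelet Features of All Ranks in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: Random wavelet features approximate a graph kernel by projecting onto filtered random signals. Their known error bound concerns a single target rank $K$ and requires a filter that separates two consecutive Laplacian eigenvalues. Like Krylov methods, they also form a dense basis, whose size on a graph with $N$ nodes is at least $NK$.

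We remove all three restrictions. For every weighted graph, we construct an orthogonal $N\times N$ transform that is built and applied in time nearly linear in the number of edges. For every $K$, its first $K+r$ columns, for some $r\le\epsilon K$, give features for all decreasing spectral kernels. Each singular value of the error is that of the best rank-$(K+r)$ approximation, up to a factor $1-\epsilon$ on the frequency axis and an arbitrarily small additive term. No eigenvalue gap is needed, and the cost does not depend on $K$.

\section{Introduction}

Many similarity measures on the nodes of a graph have the form $\bs\Gamma=h(\bs L)$, where $\bs L$ is the graph Laplacian and $h$ is a decreasing function \cite{SK}. The matrix $\bs\Gamma$ is usually dense even when the graph is sparse. One therefore looks for a feature matrix $\bs\Phi$ with few rows such that $\bs\Phi^\top\bs\Phi\approx\bs\Gamma$.

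De Bassompierre, Delvenne and Jacques \cite{BDJ} obtain such features from $K+r$ Gaussian signals $\bs G$. They set $\bs Q=\ortho(p_\chi(\bs L)\bs G)$ and $\bs\Phi=(p_h(\bs L)\bs Q)^\top$. Here $\ortho$ is Gram--Schmidt orthonormalization, $p_\chi$ is a low-pass polynomial, and $p_h$ is within $\epsilon_h$ of $h^{1/2}$ on the spectrum $\lambda_1\le\dots\le\lambda_N$ of $\bs L$. Their main result \cite[Prop.~1]{BDJ} assumes in particular that $\lambda_K\ne\lambda_{K+1}$ and that $p_\chi(\lambda_i)\ge1/2$ for $i\le K$. It gives $\|\bs\Gamma-\bs\Phi^\top\bs\Phi\|\le\cl E_R^2+2\epsilon_h+\epsilon_h^2$, where $\cl E_R:=\|(\bs I-\bs Q\bs Q^\top)h^{1/2}(\bs L)\|$ satisfies
\begin{equation}\label{eq:old}
\bb E\,\cl E_R\le h^{1/2}(\lambda_{K+1})+2\sqrt{\tfrac{K}{r-1}}\,p_\chi(\lambda_{K+1})+2e\tfrac{\sqrt{K+r}}{r}\Big(\sum_{j>K}p_\chi(\lambda_j)^2\Big)^{1/2}.
\end{equation}
The last two terms are small only if $p_\chi$ drops from $1/2$ to nearly zero between $\lambda_K$ and $\lambda_{K+1}$. With $E$ edges and polynomials of degree $M$, the construction takes $\cl O(MEK+NK^2)$ operations, and each later product with $\bs\Phi$ takes $\cl O(NK)$.

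Krylov methods avoid the dependence on the gap, but no method that writes down a dense basis can cost less than $NK$. On a cycle, by contrast, the fast Fourier transform applies the optimal feature map of any rank in time $\cl O(N\log N)$. We show that an approximate version of this holds on every graph.

\smallskip
\noindent\emph{Contributions:} Let $\Ot$ hide factors polynomial in $1/\epsilon$ and in the logarithms of $N$, of $1/\delta$ and of the ratio of edge weights. Theorem~\ref{thm:main} gives an orthogonal matrix $\bs U$ that is built, and applied to a vector, in time $\Ot(E)$. With probability at least $1-\delta$, for every $K$ there is an $r\le\epsilon K$ such that the first $K+r$ columns $\bs Q$ of $\bs U$ satisfy
\begin{equation}\label{eq:new}
\cl E_R\le h^{1/2}\big((1-\epsilon)\lambda_{K+r+1}\big)+\delta\qquad\text{for all decreasing }h .
\end{equation}
Unlike \eqref{eq:old}, this bound needs no assumption on the spectrum, holds for all $K$ at once, and compares with the optimum for the number of features actually used. It also extends to all singular values of the error. For diffusion and regularized Laplacian kernels of any bandwidth, the feature map is applied in time $\Ot(E)$, and its error in every Schatten norm is at most $1+\epsilon$ times the optimum, plus $\delta$ (Corollary~\ref{cor}). The hidden polynomial has a large degree, so the gain in cost is asymptotic.

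\section{Related work}

Filtered random signals were used to estimate Laplacian eigenspaces in \cite{PM}, and the analysis in \cite{BDJ} follows that of the randomized SVD \cite{HMT}. Gap-free guarantees at rank exactly $K$ are known for block Krylov iteration \cite{MM} and LazySVD \cite{AL}, with faster implementations in \cite{KW}. Block Krylov approximations of matrix functions are analyzed in \cite{PCM}. All these methods return an explicit basis. For a general matrix, producing a near-optimal projector in spectral norm takes $\min\{N,K/\sqrt\epsilon\}$ matrix--vector products, up to logarithms \cite{Zh}. That lower bound does not apply here, because our transform accesses $\bs L$ again each time it is used. Products with the diffusion kernel itself take nearly linear time \cite{OSV}, but this does not provide low-dimensional features.

The existence of approximate fast Fourier transforms on graphs was raised in \cite{LG} and studied through greedy factorizations in \cite{LGT,RR}. Spectral graph wavelets \cite{HVG} are fast but redundant. Diffusion wavelets \cite{CM} are orthonormal, and are fast under assumptions on the geometry and the spectrum. To our knowledge, no earlier construction combines orthogonality, nearly linear time and a guarantee such as \eqref{eq:new} on all graphs.

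Several of our ingredients are borrowed. Our subspaces are those of inverse subspace iteration. Spectral step filters were reduced to linear systems in \cite{FMMS}; we do this with an identity from \cite{KL} and the solver of \cite{ST}. Formula \eqref{eq:Y} has the form of the regularized decoder of \cite{Puy}. Our random signals use randomized Hadamard transforms \cite{AC}. Their analysis follows ideas on random subdictionaries \cite{Tsub} and the distance method for smallest singular values \cite{RVlo}. Fast subspace embeddings with arbitrarily small relative oversampling, as in Lemma~\ref{lem:edge}(b), were obtained for sparse matrices in \cite{CDDR}. Moving a subspace by many successive projections, as in Lemma~\ref{lem:complete}, is familiar from the quantum Zeno effect \cite{AV}.

\section{Mathematical tools}

\subsection{Spectral graph theory:}
Let $\cl G$ be an undirected graph with $N\ge2$ nodes, none of them isolated, and $E$ edges with positive weights. Let $\bs W$ and $\bs D$ be its weight and degree matrices. The Laplacian $\bs L=\bs I-\bs D^{-1/2}\bs W\bs D^{-1/2}$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_N\le2$ and orthonormal eigenvectors $\bs V=(\bs v_1,\dots,\bs v_N)$. We write $\bs X_{:k}$ for the first $k$ columns of $\bs X$, and $\sigma_1(\bs X)\ge\sigma_2(\bs X)\ge\cdots$ for its singular values. An \emph{isometry} is a matrix with orthonormal columns.

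With $w_{\min}$ the smallest edge weight, every nonzero eigenvalue is at least
\[
\tau:=w_{\min}/(N\tr\bs D).
\]
Indeed, take an eigenvector $\bs D^{1/2}\bs x$ supported on one component. Then $\bs x$ changes sign on that component. Cauchy--Schwarz along a path gives $\bs x^\top(\bs D-\bs W)\bs x\ge w_{\min}\|\bs x\|_\infty^2/N$, while $\bs x^\top\bs D\bs x\le\|\bs x\|_\infty^2\tr\bs D$.

\subsection{Graph kernels:}
A kernel is a matrix $\bs\Gamma=h(\bs L)$ with $h:[0,2]\to[0,1]$ nonincreasing and $h(0)=1$. By Weyl's inequality, every $\tilde{\bs\Gamma}$ of rank at most $k$ satisfies
\begin{equation}\label{eq:weyl}
\sigma_i(\bs\Gamma-\tilde{\bs\Gamma})\ge h(\lambda_{k+i}),\qquad i\in[N],
\end{equation}
with equality for $\bs\Gamma^{(k)}:=\sum_{i\le k}h(\lambda_i)\bs v_i\bs v_i^\top$. Throughout, a value of $h$ whose argument involves $\lambda_j$ with $j>N$ is read as $0$.

\subsection{Fast matrices:}
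Fix $\epsilon,\delta\in(0,1/2]$. For a sufficiently large absolute constant $C_0$, put
\[
\ell:=2\Big\lceil\frac{C_0}{\epsilon}\log\frac{N}{\tau\epsilon\delta}\Big\rceil,\qquad \alpha:=\ell^{-4},\qquad\rho:=1+\frac\epsilon2,\qquad\zeta:=e^{-\epsilon\ell/5}.
\]
The letters $C,c$ denote positive absolute constants that do not depend on $C_0$. We write $x\lesssim y$, or $x=\Ot(y)$, if $x\le\ell^Cy$. A square or tall matrix is \emph{well conditioned} if all its singular values lie in $[\ell^{-C},\ell^C]$.

A quantity is \emph{negligible} if it is at most $(N\ell)^Ce^{-c\epsilon\ell}$. Taking $C_0$ large makes each negligible quantity below smaller than $\delta/100$. An event holds \emph{with high probability} (w.h.p.) if it fails with negligible probability. This property survives a union bound over $(N\ell)^C$ events.

We count exact real operations, including elementary functions and random draws, and running times are in expectation. A matrix $\bs X$ is \emph{fast} if, for all $\bs x$ and $\xi\in(0,1/2]$, the products $\bs X\bs x$ and $\bs X^\top\bs x$ can be computed with error at most $\xi\|\bs x\|$ in time $E\,(\ell\log(1/\xi))^C$.

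\begin{lemma}\label{lem:fast}
\emph{(a)} Sums and concatenations of $\Ot(1)$ fast matrices are fast. So are products of $\Ot(1)$ fast matrices of norm at most $1$, and products of two fast matrices of norm at most $(N\ell)^C$.

\emph{(b)} If $\bs M\succ0$ is fast and well conditioned, then $\bs M^{-1/2}$ and $\bs M^{-1}$ are fast. Hence, if $\bs Y$ is fast and well conditioned, the isometry $\polar(\bs Y):=\bs Y(\bs Y^\top\bs Y)^{-1/2}$ and the projector onto $\vspan\bs Y$ are fast.

\emph{(c)} Let $\bs L'=\bs L+s\bs I$ with $s\ge0$, and let $t\ge\tau/2$. Then $(\bs I+\bs L'/t)^{-1}$ and $(\bs I+(\bs L'/t)^\ell)^{-1}$ are fast.
\end{lemma}

Each use of this lemma may increase the exponent $C$. We nest it only a bounded number of times. Lemmas~\ref{lem:fast}--\ref{lem:local} are proved in Appendix~\ref{app}.

\section{Proposed Method}

We first construct a chain of nested subspaces, each with a fast orthonormal basis. We then merge these bases into one orthogonal matrix, from which the features are read off (see Alg.~\ref{alg}).

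\subsection{{[Part 1] Range finding}:}\label{sec:range}
We use the steep filter $\bs F:=(\bs I+\bs L/\tau)^{-\ell}$, whose eigenvalues $f_i=(1+\lambda_i/\tau)^{-\ell}$ lie in $[2^{-\ell^2},1]$. If $\lambda_i>\rho\lambda_{i'}$, then $\lambda_i\ge\tau$, so $(\tau+\lambda_{i'})/(\tau+\lambda_i)\le(1+1/\rho)/2\le1-\epsilon/5$. Thus
\begin{equation}\label{eq:steep}
\lambda_i>\rho\lambda_{i'}\quad\Longrightarrow\quad f_i\le\zeta f_{i'} .
\end{equation}

The random signals are the columns of a \emph{sketch}. A sketch with $n\le N$ rows consists of independent blocks, appended until there are at least $n$ columns. When $i$ columns are present, the width $b$ of the next block is the largest power of two not exceeding $\max(1,i/\ell^{17})$. If $b=1$, the block is a standard Gaussian vector. Otherwise, let $\bar n$ be the power of two in $[n,2n)$, and let $\bs H$ be the $\bar n\times\bar n$ Walsh--Hadamard matrix with entries $\pm1$. Draw independent uniform sign vectors $\bs\eta,\bs\eta'$ and put
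\[
\bs\Omega=\bar n^{-1/2}\diag(\bs\eta)\,\bs H\diag(\bs\eta')\,\bs H .
\]
Split the columns of $\bs\Omega$ into $b$ fixed groups of equal size. The block consists of one column from each group, chosen uniformly and independently, and restricted to its first $n$ entries.

The first $2\ell^{17}$ columns of a sketch are Gaussian. Since $b\ge i/(2\ell^{17})$, there are at most $\ell^{18}$ blocks. A sketch is therefore stored and applied at cost $\Ot(n)$.

Draw a sketch $\bs S$ with $N$ rows, and let $\bs P_k$ be the orthogonal projector onto
\[
\cl U_k:=\vspan(\bs F\bs S_{:k}),\quad k<N,\qquad\cl U_N:=\bb R^N .
\]
These subspaces are nested. However, $\bs F\bs S_{:k}$ may be exponentially ill conditioned, so Lemma~\ref{lem:fast} cannot orthonormalize it. We look for a better basis of the same subspace. Define the low-pass filters
\[
\bs A_j:=\bs F(\bs F+2^{-j}\bs I)^{-1},\qquad\nu_j:=\|\bs A_j\|_F^2,\qquad-\ell\le j\le2\ell^2 .
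\]
They are fast by Lemma~\ref{lem:fast}(c), with $s=\tau$ and $t=2^{j/\ell}\tau$. Call an integer $k$ \emph{regular} if $\ell^{17}\le k<N$ and $|\nu_j-k|\ge\alpha k$ for all $j$. The $\nu_j$ increase from $\nu_{-\ell}<1$ to $\nu_{2\ell^2}>N-1$. So for each regular $k$ there is a unique $j$ with
\begin{equation}\label{eq:j}
\nu_{j-1}\le(1-\alpha)k,\qquad\nu_j\ge(1+\alpha)k .
\end{equation}
For this $j$, set
\begin{equation}\label{eq:Y}
\bs X:=k^{-1/2}\bs A_j\bs S_{:k},\qquad\bs M:=\bs I-\bs A_j+\bs X\bs X^\top,\qquad\bs Y:=\bs M^{-1}\bs X .
\end{equation}
Small ranks are treated directly. Put $k_*:=N$ if $N\le2\ell^{17}$, and $k_*:=\ell^{17}$ otherwise.

\begin{lemma}\label{lem:basis}
\emph{(a)} W.h.p., $\ortho(\bs F\bs S_{:k_*})$ is a fast isometry.

\emph{(b)} Let $k$ be regular. W.h.p., $\bs X$, $\bs M$ and $\bs Y$ are well conditioned, and $\polar(\bs Y)$ is a fast isometry with span $\cl U_k$.
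\end{lemma}

We now select a set $\cl K$ of ranks. First estimate each $\nu_j$ by the average $\hat\nu_j$ of $\|\bs A_j\bs g\|^2$ over $\ell^{12}$ standard Gaussian vectors $\bs g$, independent of all sketches. By Lemma~\ref{lem:HW}, applied to a block-diagonal matrix, the sampling error is w.h.p.\ at most $\ell^{-5}\|\bs A_j^2\|_F\le\ell^{-5}\nu_j$. Since $\nu_j\ge4^{-\ell-1}$, products of accuracy $2^{-\cl O(\ell)}$ then give $|\hat\nu_j-\nu_j|\le\alpha\nu_j/4$.

Start from $\cl K=[k_*]$ and repeat the following while $k:=\max\cl K<N$. If $N\le(1+\epsilon)k$, add $N$ to $\cl K$. Otherwise add an integer
\begin{equation}\label{eq:next}
n\in[(1+\epsilon/2)k,\,(1+\epsilon)k]\quad\text{such that}\quad|\hat\nu_j-n|\ge2\alpha n\ \text{ for all }j .
\end{equation}
Such an integer exists. The interval contains at least $k/(2\ell)-1$ integers, and the at most $3\ell^2$ values $\hat\nu_j$ exclude at most $3\ell^2(8\alpha k+1)\le27k/\ell^2$ of them. When the estimates are accurate, $n$ is regular and the estimates determine the index $j$ in \eqref{eq:j}.

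We write $\bs Q_{k_*}$ for the isometry of Lemma~\ref{lem:basis}(a), and $\bs Q_k$ for that of Lemma~\ref{lem:basis}(b) when $k_*<k<N$. If $k_*<N$, we set $\bs Q_N:=\bs I$.

\subsection{{[Part 2] Orthogonal completion and features}:}\label{sec:complete}
The spans of the $\bs Q_k$ are nested, but one basis does not extend another. The next lemma provides the extensions.

\begin{lemma}\label{lem:complete}
Let $\bs R\in\bb R^{n\times k}$ be a fast isometry with $k\ge\ell^{17}$ and $(1+\alpha)k\le n\le\min(2k,N)$. An independent sketch with $n$ rows yields w.h.p.\ a fast isometry $\bs R^\perp\in\bb R^{n\times(n-k)}$ with $\bs R^\top\bs R^\perp=\bs 0$.
\end{lemma}

Let $k_*=k_0<k_1<\dots<k_q=N$ be the elements of $\cl K$ from $k_*$ on. For $i\ge1$ we have $(1+\alpha)k_{i-1}\le k_i\le(1+\epsilon)k_{i-1}$. This is clear from the construction, except for the lower bound when $i=q$. In that case $N>2k_*$, so $k_{q-1}$ was chosen by \eqref{eq:next}, and the bound follows from \eqref{eq:j} and $\nu_j\le N$.

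By nestedness, $\bs R_i:=\bs Q_{k_i}^\top\bs Q_{k_{i-1}}$ is an isometry, and it is fast. The columns of $\bs Q_{k_i}\bs R_i^\perp$ form an orthonormal basis of the orthogonal complement of $\cl U_{k_{i-1}}$ in $\cl U_{k_i}$. Hence
\begin{equation}\label{eq:U}
\bs U:=\big(\bs Q_{k_0},\ \bs Q_{k_1}\bs R_1^\perp,\ \dots,\ \bs Q_{k_q}\bs R_q^\perp\big)
\end{equation}
is orthogonal, and $\bs U_{:k}\bs U_{:k}^\top=\bs P_k$ for every $k\in\cl K$.

The features are then defined as in \cite{BDJ}. Given $k\in\cl K$ and any real filter $p_h$, we put
\begin{equation}\label{eq:Phi}
\bs\Phi:=(p_h(\bs L)\bs U_{:k})^\top,\qquad\epsilon_h:=\max_i|h^{1/2}(\lambda_i)-p_h(\lambda_i)| .
\end{equation}

\begin{algorithm}[t]
\caption{Fast orthogonal wavelet transform}\label{alg}
\begin{algorithmic}[1]
\Require Graph $\cl G$, parameters $\epsilon,\delta$
\Ensure Set of ranks $\cl K$ and a routine for products with $\bs U$ and $\bs U^\top$
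\Statex \textsc{Part 1: Range finding}
\State Compute the estimates $\hat\nu_j$ and select $\cl K$ using \eqref{eq:next}
\State Draw the sketch $\bs S$, which defines $\bs Q_{k_0},\dots,\bs Q_{k_q}$
\Statex \textsc{Part 2: Orthogonal completion}
\State For each $i\in[q]$, draw a new sketch with $k_i$ rows, which defines $\bs R_i^\perp$
\State Store the sketches and estimates, and evaluate products on demand from \eqref{eq:U}
\end{algorithmic}
\end{algorithm}

\subsection{Connection with randomized SVD and oversampling:}
The space $\cl U_k$ is the one that the range finder of \cite{HMT} returns for $\bs F$ with test matrix $\bs S_{:k}$. Oversampling has a different role here: it only serves to move the rank away from the numbers $\nu_j$. Most ranks need none. For $K\ge\ell^{17}$, at most $3\ell^2(4\alpha K+1)\le\epsilon K$ integers in $[K,2K]\cap[N-1]$ fail to be regular. For any prescribed regular $k$, the error bound below also holds w.h.p.\ with $\polar(\bs Y)$ in place of $\bs U_{:k}$, since its proof uses only $\bs P_k$.

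\subsection{Complexity analysis:}\label{sec:cost}
Line~1 makes $\Ot(1)$ products with fast matrices. Lines~2 and~3 draw $q+1=\cl O(\epsilon^{-1}\log N)$ sketches. So Alg.~\ref{alg} takes time $\Ot(E)$ and stores $\Ot(N)$ numbers besides the graph.

Each $\bs Q_{k_i}$ is defined directly from $\bs L$ and $\bs S$, and each block of \eqref{eq:U} involves at most two of them. There is no recursion over $i$, so Lemma~\ref{lem:fast} shows that $\bs U$ is fast. A product with $\bs\Phi$ or $\bs\Phi^\top$ thus costs $\Ot(E)$ plus one product with $p_h(\bs L)$. This includes computing the feature vector of a given node. If the whole matrix $\bs\Phi$ is wanted, $k$ such products give it, and the term $NK^2$ of \cite{BDJ} still does not appear.

\subsection{Kernel approximation error:}
The error bound rests on the frequency localization of the spaces $\cl U_k$.

\begin{lemma}\label{lem:local}
Let $k<N$ be regular or at most $k_*$. Let $\bs\Pi_-$ project onto the span of the $\bs v_i$ with $\lambda_i<\lambda_{k+1}/\rho$, and let $\bs\Pi_+$ project onto the span of those with $\lambda_i>\rho\lambda_k$. W.h.p., both $\|(\bs I-\bs P_k)\bs\Pi_-\|$ and $\|\bs P_k\bs\Pi_+\|$ are negligible.
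\end{lemma}

In particular, if $k<n$ are consecutive in $\cl K$, the columns $k+1,\dots,n$ of $\bs U$ have negligible energy outside the band $[\lambda_{k+1}/\rho,\rho\lambda_n]$. In this sense $\bs U$ is an orthonormal wavelet basis.

\begin{theorem}\label{thm:main}
For every graph $\cl G$ as above and all $\epsilon,\delta\in(0,1/2]$, Alg.~\ref{alg} runs in time $\Ot(E)$. With probability at least $1-\delta$, its output has the following properties.
\begin{enumerate}
\item[(i)] The matrix $\bs U$ is orthogonal. For any $\bs x$, the vectors $\bs U\bs x$ and $\bs U^\top\bs x$ can be computed with error at most $\delta\|\bs x\|$ in time $\Ot(E)$.
\item[(ii)] For every $K\in[N]$ there is an integer $r$ with $0\le r\le\epsilon K$ and $K+r\in\cl K$.
\item[(iii)] For every $k\in\cl K$ and every kernel $\bs\Gamma=h(\bs L)$, the basis $\bs Q=\bs U_{:k}$ has $\cl E_R\le h^{1/2}((1-\epsilon)\lambda_{k+1})+\delta$. Moreover, for every $p_h$ and every $i\in[N]$, the features \eqref{eq:Phi} satisfy
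\begin{equation}\label{eq:main}
h(\lambda_{k+i})\le\sigma_i(\bs\Gamma-\bs\Phi^\top\bs\Phi)\le h\big((1-\epsilon)\lambda_{k+i}\big)+\delta+2\epsilon_h+\epsilon_h^2 .
\end{equation}
\end{enumerate}
\end{theorem}

If $\lambda_{K+1}>\rho\lambda_K$, then $\bs\Pi_-$ fixes $\bs v_1,\dots,\bs v_K$ for every $k\ge K$. In that case Lemma~\ref{lem:local} also gives $\cl E_R\le h^{1/2}(\lambda_{K+1})+\delta$, which is the bound in \eqref{eq:old} with its last two terms replaced by $\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on accurate estimates $\hat\nu_j$. The set $\cl K$ is then fixed, has $\Ot(1)$ elements, and is independent of the sketches. So all our uses of Lemmas~\ref{lem:basis}--\ref{lem:local} succeed together w.h.p. The running time and (i) were shown in Secs.~\ref{sec:complete} and~\ref{sec:cost}. Claim (ii) follows from $[k_*]\subseteq\cl K$ and $k_i\le(1+\epsilon)k_{i-1}$.

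For (iii), write $\bs P=\bs P_k$ and $\bs\Delta=\bs\Gamma^{1/2}(\bs I-\bs P)$, so that $\cl E_R=\|\bs\Delta\|$. Let $\beta:=\delta/100$, which bounds both norms in Lemma~\ref{lem:local}. We claim that
\begin{equation}\label{eq:Delta}
\sigma_i(\bs\Delta)\le h^{1/2}\big((1-\epsilon)\lambda_{k+i}\big)+4\beta .
\end{equation}
Since $\bs\Delta$ has rank at most $N-k$, we may assume $k+i\le N$.

Suppose first that $\lambda_{k+i}\le\rho\lambda_k$. Then $\lambda_{k+1}/\rho\ge\lambda_{k+i}/\rho^2\ge(1-\epsilon)\lambda_{k+i}$, and \eqref{eq:Delta} follows from
\[
\|\bs\Delta\|\le\|\bs\Gamma^{1/2}(\bs I-\bs\Pi_-)\|+\|\bs\Pi_-(\bs I-\bs P)\|\le h^{1/2}(\lambda_{k+1}/\rho)+\beta .
\]

Suppose now that $\lambda_{k+i}>\rho\lambda_k$. Every $\bs y\in\cl V:=\vspan(\bs v_{k+i},\dots,\bs v_N)$ then satisfies $\|\bs P\bs y\|\le\beta\|\bs y\|$. Hence $\cl U_k\cap\cl V=\{\bs0\}$, and $\cl U_k+\cl V$ has dimension $N-i+1$. For $\bs x=\bs u+\bs y$ with $\bs u\in\cl U_k$ and $\bs y\in\cl V$,
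\[
\|\bs x\|\ge\|(\bs I-\bs P)\bs y\|\ge(1-\beta)\|\bs y\|,\qquad\|\bs\Delta\bs x\|=\|\bs\Delta\bs y\|\le\big(h^{1/2}(\lambda_{k+i})+\beta\big)\|\bs y\| .
\]
The Courant--Fischer theorem gives $\sigma_i(\bs\Delta)\le h^{1/2}(\lambda_{k+i})+4\beta$. This proves \eqref{eq:Delta}, and the case $i=1$ bounds $\cl E_R$.

Finally, as in \cite{BDJ}, the matrix $\bs\Gamma-\bs\Phi^\top\bs\Phi$ differs from $\bs\Delta\bs\Delta^\top$ by
\[
\bs\Gamma^{1/2}\bs P\big(\bs\Gamma^{1/2}-p_h(\bs L)\big)+\big(\bs\Gamma^{1/2}-p_h(\bs L)\big)\bs P\,p_h(\bs L),
\]
whose norm is at most $2\epsilon_h+\epsilon_h^2$. Squaring \eqref{eq:Delta} and using $8\beta+16\beta^2\le\delta$ gives the upper bound in \eqref{eq:main}. The lower bound is \eqref{eq:weyl}.
\end{proof}

\section{Application to standard kernels}

For two common families of kernels, the factor $1-\epsilon$ on the frequencies becomes a relative error, and the filter $p_h$ can be made fast at every bandwidth.

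\begin{corollary}\label{cor}
Run Alg.~\ref{alg} with parameters $\delta'=\delta/(10N)$ and $\epsilon'=\epsilon/(2\log(1/\delta'))$. With probability at least $1-\delta$, the following holds for every $k\in\cl K$ and every kernel $\bs\Gamma=\exp(-\theta\bs L)$ or $\bs\Gamma=(\bs I+\theta\bs L)^{-d}$ with $\theta,d>0$. For an explicit filter $p_h$, the features \eqref{eq:Phi} are fast, with a cost independent of $k$, $\theta$ and $d$, and in every Schatten norm
\[
\|\bs\Gamma-\bs\Phi^\top\bs\Phi\|_{S_p}\le(1+\epsilon)\,\|\bs\Gamma-\bs\Gamma^{(k)}\|_{S_p}+\delta,\qquad1\le p\le\infty .
\]
\end{corollary}

\begin{proof}
Let $\ell$ be defined from $\epsilon'$ and $\delta'$. The function $g=h^{1/2}$ is analytic and bounded by $1$ on the right half-plane. For $0\le j\le\ell$, put
\[
t_j=2^{j-1}\tau,\qquad\psi_j(\lambda)=\frac1{1+(\lambda/t_j)^\ell},\qquad z_j(\lambda)=\frac{t_j-\lambda}{t_j+\lambda}.
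\]
As a function of $z_j$, $g$ is analytic and bounded by $1$ on the unit disc. Its Taylor coefficients therefore have modulus at most $1$. Let $g_j$ be its Taylor polynomial of degree $\ell$ in $z_j$, which power series arithmetic gives in $\Ot(1)$ operations. Set
\[
p_h:=\psi_0+\sum_{j=0}^{\ell-1}(\psi_{j+1}-\psi_j)\,g_j .
\]
Since $z_j(\bs L)=2(\bs I+\bs L/t_j)^{-1}-\bs I$, Lemma~\ref{lem:fast} shows that $p_h(\bs L)$ is fast.

We have $p_h(0)=1=g(0)$. Now let $\lambda\in[\tau,2]$. The weights $\psi_0$, $\psi_{j+1}-\psi_j$ and $1-\psi_\ell$ are nonnegative and sum to $1$, and the first and last are at most $2^{-\ell}$. If $\lambda\in[t_j/2,4t_j]$, then $|z_j|\le3/5$ and $|g_j-g|\le2(3/5)^\ell$. Otherwise $\psi_{j+1}-\psi_j\le2^{-\ell}$ and $|g_j-g|\le\ell+2$. Thus $\epsilon_h$ is negligible, and in particular $\epsilon_h\le\delta'$.

In both families $h$ is log-convex with $h(0)=1$. Hence
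\[
h((1-\epsilon')\lambda)\le h(\lambda)^{1-\epsilon'}\le(\delta')^{-\epsilon'}\max(h(\lambda),\delta')\le(1+\epsilon)h(\lambda)+2\delta' .
\]
By \eqref{eq:main}, $\sigma_i(\bs\Gamma-\bs\Phi^\top\bs\Phi)\le(1+\epsilon)h(\lambda_{k+i})+6\delta'$ for all $i$. Taking $p$-norms over $i$ completes the proof.
\end{proof}

\section{Conclusion}

Every weighted graph has an orthogonal transform, built and applied in nearly linear time, whose leading coordinates give near-optimal features for all decreasing kernels at a $(1+\epsilon)$-dense set of ranks. This replaces the bound of \cite{BDJ} by a gap-free one and removes the dependence of the cost on the rank. The result is theoretical: we have not optimized the exponent of $\ell$, analyzed rounding errors, or run experiments. We do not know whether nearly linear time is possible with $r=0$ at every prescribed rank.

\appendix

\section{Proofs of Lemmas \ref{lem:fast}--\ref{lem:local}}\label{app}

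We use three published results.

\begin{lemma}[\cite{ST}]\label{lem:ST}
Let $\bs B\succ0$ be a symmetric diagonally dominant $N\times N$ matrix with $m$ nonzero entries. Given $\bs x$ and $\xi\in(0,1/2]$, a vector $\bs y$ with $\|\bs y-\bs B^{-1}\bs x\|_{\bs B}\le\xi\|\bs B^{-1}\bs x\|_{\bs B}$ can be computed in expected time $\cl O(m\log^CN\log(1/\xi))$. Here $\|\bs y\|_{\bs B}^2=\bs y^\top\bs B\bs y$.
\end{lemma}

\begin{lemma}[Hanson--Wright; {\cite[Thm.~1.1]{RVhw}}]\label{lem:HW}
Let $\bs g$ be a standard Gaussian vector or a uniform sign vector. For every square matrix $\bs B$ and every $u\ge1$,
\[
\bb P\big(|\bs g^\top\bs B\bs g-\tr\bs B|>u\|\bs B\|_F\big)\le2e^{-cu}.
\]
\end{lemma}

\begin{lemma}[Matrix Bernstein; {\cite[Thm.~1.4]{Tropp}}]\label{lem:MB}
Let $\bs Z_i$ be independent, centered, symmetric $d\times d$ matrices with $\lambda_{\max}(\bs Z_i)\le R$, and let $\|\sum_i\bb E\bs Z_i^2\|\le v$. For every $t\ge0$,
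\[
\textstyle\bb P\big(\lambda_{\max}(\sum_i\bs Z_i)\ge t\big)\le d\exp\big(-\frac{t^2/2}{v+Rt/3}\big).
\]
\end{lemma}

We need the following form of Lemma~\ref{lem:MB}. Let $\bs y_i$ be independent random vectors of dimension at most $N$, and let $\bs\Sigma=\sum_i\bb E\,\bs y_i\bs y_i^\top$. Then w.h.p.
\begin{align}
\textstyle\|\sum_i\bs y_i\bs y_i^\top\|&\le2\|\bs\Sigma\|+3R\ell&&\text{if }\|\bs y_i\|^2\le R\text{ for all }i,\label{eq:up}\\
\textstyle\sum_i\bs y_i\bs y_i^\top&\succeq\bs\Sigma-(\tfrac14\|\bs\Sigma\|+3R\ell)\bs I&&\text{if }\bb E\,\|\bs y_i\|^2\bs y_i\bs y_i^\top\preceq R\,\bb E\,\bs y_i\bs y_i^\top\text{ for all }i.\label{eq:low}
\end{align}
To see this, take $\bs Z_i=\pm(\bs y_i\bs y_i^\top-\bb E\,\bs y_i\bs y_i^\top)$, $v=R\|\bs\Sigma\|$ and $t=\sqrt{2v\ell}+2R\ell/3\le\|\bs\Sigma\|/4+3R\ell$. The hypothesis of \eqref{eq:low} implies $(\bb E\,\bs y_i\bs y_i^\top)^2\preceq R\,\bb E\,\bs y_i\bs y_i^\top$, and hence $\|\bb E\,\bs y_i\bs y_i^\top\|\le R$, as required.

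The next two lemmas concern a sketch $\bs S$ with $n$ rows. We write $\bs S_T$ for its columns with indices in $T$. All other matrices in the statements are fixed and have at most $N$ rows.

\begin{lemma}\label{lem:block}
Let $\bs B$ have $n$ columns, $\|\bs B\|\le1$ and $\nu:=\|\bs B\|_F^2>0$. Each of the following holds w.h.p.
\begin{enumerate}
\item[(a)] For $k\le n$, we have $\|\bs B\bs S_{:k}\|^2\lesssim k+\nu$.
\item[(b)] If $T$ is a block and $\nu\ge\ell^8|T|$, then $\smin(\bs B\bs S_T)^2\ge\nu/2$.
\item[(c)] If $\bs B\bs B^\top=\bs I$ and $T$ is a fixed union of blocks with $|T|\ge\ell^3\nu$, then $\bs B\bs S_T\bs S_T^\top\bs B^\top\succeq\frac12|T|\,\bs I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bs G=\bs B^\top\bs B$, so that $\|\bs G\|_F\le\min(\nu,\sqrt\nu)$. Consider a Hadamard block, and pad $\bs B$ with zero columns. We first show that w.h.p.\ all pairs of columns of $\bs\Omega$ satisfy
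\begin{equation}\label{eq:incoh}
\big|\bs\omega_u^\top\bs G\bs\omega_v-\nu\,1_{u=v}\big|\le\ell\,\|\bs G\|_F .
\end{equation}
Index coordinates by binary vectors with addition modulo $2$, so that $H_{xy}=(-1)^{x\cdot y}$. Let $\bs h_u$ be the columns of $\bs H$. Then $\bs\omega_u=\bs O\diag(\bs h_u)\bs\eta'$, where $\bs O=\bar n^{-1/2}\diag(\bs\eta)\bs H$ is orthogonal. Given $\bs\eta$, the number $\bs\omega_u^\top\bs G\bs\omega_v$ is a quadratic form in $\bs\eta'$. Its matrix has Frobenius norm $\|\bs G\|_F$ and trace
\[
\tr\big(\bs G\bs O\diag(\bs h_{u+v})\bs O^\top\big)=\sum_xG_{x,\,x+u+v}\,\eta_x\,\eta_{x+u+v}.
\]
This trace is in turn a quadratic form in $\bs\eta$, whose matrix has Frobenius norm at most $\|\bs G\|_F$ and trace $\nu1_{u=v}$. Two applications of Lemma~\ref{lem:HW} and a union bound give \eqref{eq:incoh}.

Condition on sign vectors for which \eqref{eq:incoh} holds in every Hadamard block. The columns $\bs y_i$ of $\bs B\bs S$ are now independent. Since $\bs\Omega\bs\Omega^\top=\bar n\bs I$, every block $T$ satisfies $\sum_{i\in T}\bb E\,\bs y_i\bs y_i^\top=|T|\bs B\bs B^\top$. A Hadamard column has $\|\bs y_i\|^2\le2\ell\nu$ surely. A Gaussian column satisfies $|\|\bs y_i\|^2-\nu|\le\ell\|\bs G\|_F$ w.h.p., by Lemma~\ref{lem:HW}.

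(a) By these bounds and \eqref{eq:up}, w.h.p.\ every block satisfies $\|\bs B\bs S_T\|^2\le2|T|+6\ell^2\nu$. Sum this over the blocks that meet $[k]$. There are at most $\ell^{18}$ of them, each of width at most $k$.

(b) Let $b=|T|$. The diagonal entries of the Gram matrix of $\bs B\bs S_T$ are at least $\nu-\ell\sqrt\nu\ge3\nu/4$, which settles the case $b=1$. For $b>1$, fix disjoint sets $J,J'\subset T$ and condition on $\bs Y_J:=\bs B\bs S_J$. By \eqref{eq:incoh}, the vectors $\bs Y_J^\top\bs y_i$ with $i\in J'$ have squared norm at most $b\ell^2\nu$. The sum of their second moments has norm at most $b\|\bs Y_J\|^2$. The proof of (a) gives $\|\bs Y_J\|^2\le7\ell^2\nu$ w.h.p. So by \eqref{eq:up}, w.h.p.,
\[
\|\bs Y_J^\top\bs Y_{J'}\|^2\le2b\|\bs Y_J\|^2+3\ell^3b\nu\le\ell^4b\nu .
\]
Bisect $T$ recursively and apply this to the $b-1$ pairs of sibling sets. The off-diagonal part of the Gram matrix is a sum of $\log_2b\le\ell$ matrices, one for each level of the bisection. Each of them is block diagonal, with blocks of norm $\|\bs Y_J^\top\bs Y_{J'}\|$. The off-diagonal part therefore has norm at most $\ell^3\sqrt{b\nu}\le\nu/\ell\le\nu/4$.

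(c) Apply \eqref{eq:low} with $\bs\Sigma=|T|\bs I$ and $R=2\ell\nu$, noting that $3R\ell\le|T|/4$. Gaussian columns satisfy its hypothesis because $\bb E\,\|\bs y_i\|^2\bs y_i\bs y_i^\top=(\nu+2)\bs I$.
\end{proof}

\begin{lemma}\label{lem:edge}
\emph{(a)} Let $k\ge\ell^{17}/2$, $\|\bs B\|\le1$ and $\|\bs B\|_F^2\ge(1+\ell^{-8})k$. For every fixed $\bs C$, w.h.p.\ $\smin(\bs C+\bs B\bs S_{:k})\gtrsim\sqrt k$.

\emph{(b)} Let $\ell^{17}\le k\le n$, and let $\cl V\subset\bb R^n$ be a fixed subspace of dimension at most $(1-\alpha/2)k$. W.h.p., $\|\bs S_{:k}^\top\bs x\|\gtrsim\sqrt k\,\|\bs x\|$ for all $\bs x\in\cl V$.
\end{lemma}

\begin{proof}
Every block that meets $[k]$ has width at most $2k/\ell^{17}$.

(a) Let $\bs Z=\bs C+\bs B\bs S_{:k}$, and let $T$ be a nonempty intersection of a block with $[k]$. Let $\bs P$ project onto the span of the columns of $\bs C_T$ and $\bs Z_{[k]\setminus T}$. This projector is independent of the block and has rank at most $k$. Hence $\|(\bs I-\bs P)\bs B\|_F^2\ge\ell^{-8}k$, which exceeds $\ell^8$ times the width of the block. By Lemma~\ref{lem:block}(b), w.h.p.\ every $\bs x$ satisfies
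\[
\|\bs Z\bs x\|^2\ge\|(\bs I-\bs P)\bs Z\bs x\|^2=\|(\bs I-\bs P)\bs B\bs S_T\bs x_T\|^2\ge\tfrac12\ell^{-8}k\,\|\bs x_T\|^2 .
\]
This holds for all $T$ at once, and some $T$ has $\|\bs x_T\|^2\ge\ell^{-18}\|\bs x\|^2$.

(b) Enlarge $\cl V$ to dimension $p=\lfloor(1-\alpha/2)k\rfloor$, and let $\bs\Pi$ project onto it. Put $k'=\lfloor p/(1+\ell^{-8})\rfloor\ge k/2$. By (a), w.h.p.\ $\smin(\bs\Pi\bs S_{:k'})\gtrsim\sqrt k$. Let $\cl V_1=\vspan(\bs\Pi\bs S_{:k'})$, and let $\cl V_2$ be its orthogonal complement in $\cl V$. Then $\dim\cl V_2=p-k'\le2\ell^{-8}k$.

Let $T$ be the union of the blocks contained in $(k',k]$. It has $|T|\ge\alpha k/4\ge\ell^3\dim\cl V_2$, and $\bs S_T$ is independent of $\cl V_2$. Write $\bs x=\bs x_1+\bs x_2$ with $\bs x_i\in\cl V_i$. Since $\bs S_{:k'}^\top\bs x_2=\bs0$, we get $\sqrt k\|\bs x_1\|\lesssim\|\bs S_{:k'}^\top\bs x\|$. Parts (c) and (a) of Lemma~\ref{lem:block} then give, w.h.p.,
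\[
\sqrt k\,\|\bs x_2\|\lesssim\|\bs S_T^\top\bs x_2\|\le\|\bs S_T^\top\bs x\|+\|\bs\Pi\bs S_{:k}\|\,\|\bs x_1\|\lesssim\|\bs S_{:k}^\top\bs x\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
(a) Errors add in sums and concatenations. A product of $m$ matrices of norm at most $1$, each applied with accuracy $\xi'$, is applied with accuracy $(1+\xi')^m-1$. In every case $\xi'=\xi/(N\ell)^C$ suffices.

(b) If the spectrum of $\bs M$ lies in $[1/\kappa,\kappa]$, then
\[
\bs M^{-1/2}=\kappa^{-1/2}\sum_{i\ge0}\binom{2i}{i}4^{-i}(\bs I-\bs M/\kappa)^i .
\]
The coefficients are at most $1$, and $\|\bs I-\bs M/\kappa\|\le1-\kappa^{-2}$. So it suffices to take $m=\cl O(\kappa^2\log(\kappa/\xi))$ terms and to compute each product with accuracy $\xi/(4m^2)$. The other claims follow from (a).

(c) Let $u=s+t$. Then $\bs L+u\bs I=\bs D^{-1/2}((1+u)\bs D-\bs W)\bs D^{-1/2}$, and the middle factor is diagonally dominant. Lemma~\ref{lem:ST} therefore solves systems in $\bs L+u\bs I$ with small relative error in the norm $\|\cdot\|_{\bs L+u\bs I}$. Passing to the Euclidean norm loses a factor at most $(1+4/\tau)^{1/2}$. Hence $(\bs I+\bs L'/t)^{-1}$ is fast. So is $\bs Z=2(\bs I+\bs L'/t)^{-1}-\bs I$, which has norm at most $1$.

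The matrix $(\bs I+(\bs L'/t)^\ell)^{-1}$ is obtained by substituting $\bs Z$ into the identity \cite{KL}
\[
\frac{(1+z)^\ell}{(1+z)^\ell+(1-z)^\ell}=\frac12+\frac1\ell\sum_{i=1}^{\ell/2}\frac{z}{\sin^2\vartheta_i+z^2\cos^2\vartheta_i},\qquad\vartheta_i=\frac{(2i-1)\pi}{2\ell}.
\]
To verify it, note that both sides tend to $1/2$ at infinity and have the same simple poles $\pm\sqrt{-1}\tan\vartheta_i$, with residues $1/(\ell\cos^2\vartheta_i)$. For $z\in[-1,1]$, each denominator on the right lies in $[\ell^{-2},1]$. So (a) and (b) apply.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
(a) For $k\le k_*$, the matrix $\bs G_k:=\bs V_{:k}^\top\bs S_{:k}$ is square and standard Gaussian. Its smallest singular value is at least $k^{-1/2}$ times the least distance from a column to the span of the others. Each such distance is distributed as the modulus of a standard normal variable. Hence, except with probability $k^{3/2}\zeta^{1/2}$,
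\begin{equation}\label{eq:gauss}
\smin(\bs G_k)\ge\zeta^{1/2}.
\end{equation}
Together with Lemma~\ref{lem:block}(a), this places the singular values of $\bs F\bs S_{:k_*}$ in $[2^{-2\ell^2},2^{\ell^2}]$ w.h.p. Each Gram--Schmidt step divides by a residual norm that is at least the smallest singular value. It therefore amplifies small errors by a factor at most $2^{\cl O(\ell^2)}$. So it suffices to compute $\bs F\bs S_{:k_*}$ to accuracy $\xi\,2^{-\cl O(k_*\ell^2)}$ and to orthonormalize it in $\cl O(Nk_*^2)$ operations. This has the required cost, because $k_*\lesssim1$ and $\bs F$ is fast.

(b) Write $\bs A=\bs A_j$, with eigenvalues $a_i=2^jf_i/(1+2^jf_i)$. The eigenvalues of $\bs A_{j-1}$ are
\[
\frac{a_i}{2-a_i}\ge\max\big(a_i/2,\ 1-2(1-a_i)\big).
\]
By \eqref{eq:j}, it follows that $(1+\alpha)k\le\nu_j\le4\nu_{j-1}\le4k$. Lemmas~\ref{lem:block}(a) and~\ref{lem:edge}(a) now show that $\bs X$ is well conditioned w.h.p.

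Let $p$ be the number of indices with $a_i>1-\alpha/16$. Each contributes at least $1-\alpha/4$ to $\nu_{j-1}$, so
\begin{equation}\label{eq:p}
p\le\frac{(1-\alpha)k}{1-\alpha/4}\le(1-\alpha/2)k .
\end{equation}
Split $\bs x=\bs x_1+\bs x_2$ with $\bs x_1\in\vspan\bs V_{:p}$ and $\bs x_2\perp\vspan\bs V_{:p}$. Then $\|\bs x_2\|^2\le(16/\alpha)\,\bs x^\top(\bs I-\bs A)\bs x$. Since $\bs A\bs x_1\in\vspan\bs V_{:p}$, Lemma~\ref{lem:edge}(b) gives w.h.p.
\[
\|\bs x_1\|\le2\|\bs A\bs x_1\|\lesssim\|\bs X^\top\bs x_1\|\le\|\bs X^\top\bs x\|+\|\bs X\|\,\|\bs x_2\| .
\]
Combining these bounds gives $\|\bs x\|^2\lesssim\bs x^\top\bs M\bs x$. Also $\|\bs M\|\le1+\|\bs X\|^2$. So $\bs M$ is well conditioned, and hence so is $\bs Y$. By Lemma~\ref{lem:fast}, $\polar(\bs Y)$ is fast.

It remains to identify the span. The equation $\bs M\bs Y=\bs X$ reads $(\bs I-\bs A)\bs Y=\bs X(\bs I-\bs X^\top\bs Y)$. Since $(\bs I-\bs A)^{-1}\bs A=2^j\bs F$,
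\begin{equation}\label{eq:span}
\bs Y=k^{-1/2}\,2^j\bs F\bs S_{:k}(\bs I-\bs X^\top\bs Y).
\end{equation}
Thus $\vspan\bs Y\subseteq\cl U_k$. Equality holds because $\bs Y$ has rank $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Let $\bar{\bs S}$ consist of the first $k$ columns of the new sketch, divided by $\sqrt k$. Apply Lemmas~\ref{lem:block}(a) and~\ref{lem:edge}(a) with $\bs B=\bs I_n$. They give a fixed integer power $\kappa$ of $\ell$ such that w.h.p.\ $\|\bar{\bs S}\|\le\kappa$, and such that $\smin(\bs C+\bar{\bs S})\ge1/\kappa$ w.h.p.\ for each fixed $\bs C$.

Write $\bs I_n=(\bs J,\bs J')$, where $\bs J$ has $k$ columns. We join $\bs J$ to $\bs R$ by the path
\[
\bs R(t)=(1-t)\bs J+t\bs R+t(1-t)\bar{\bs S},\qquad0\le t\le1,
\]
which is $2\kappa$-Lipschitz. If $\min(t,1-t)\le1/(4\kappa)$, then $\bs R(t)$ is within $1/2$ of an isometry. Otherwise $t(1-t)\ge1/(8\kappa)$, and $\bs R(t)=t(1-t)(\bs C+\bar{\bs S})$ for a fixed $\bs C$. In both cases $\smin(\bs R(t))\ge1/(8\kappa^2)$ w.h.p.

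Put $m=\kappa^7$ and take a union bound over $t=i/m$, $0\le i\le m$. By Lemma~\ref{lem:fast}, the projectors $\bs\Pi_i$ onto $\vspan\bs R(i/m)$ are fast, and so is
\[
\bs Z:=(\bs I-\bs\Pi_m)\cdots(\bs I-\bs\Pi_1)\,\bs J' .
\]
If $\bs\Pi_{i-1}\bs x=\bs0$, then
\[
\|\bs\Pi_i\bs x\|\le8\kappa^2\,\|\bs R(\tfrac im)^\top\bs x\|=8\kappa^2\,\big\|\big(\bs R(\tfrac im)-\bs R(\tfrac{i-1}m)\big)^\top\bs x\big\|\le\frac{16\kappa^3}{m}\|\bs x\| .
\]
Since $\bs\Pi_0\bs J'=\bs0$, this applies at every step of the product. By Pythagoras,
\[
\smin(\bs Z)^2\ge(1-256\kappa^6/m^2)^m\ge1-256/\kappa\ge1/2 .
\]
Moreover $\|\bs Z\|\le1$, and $\bs R^\top\bs Z=\bs0$ because $\bs\Pi_m=\bs R\bs R^\top$. We take $\bs R^\perp:=\polar(\bs Z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
At the price of a factor $\sqrt N$, it suffices to treat one eigenvector $\bs v_i$ at a time. By Lemma~\ref{lem:block}(a), w.h.p.\ $\|\bs S_{:k}\|\lesssim\sqrt N$.

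\emph{Case $k\le k_*$.} By \eqref{eq:gauss}, the space $\cl U_k$ is spanned by
\[
\bs F\bs S_{:k}\bs G_k^{-1}\diag(f_1,\dots,f_k)^{-1}=\bs V\begin{bmatrix}\bs I\\\bs T\end{bmatrix},\qquad|T_{ii'}|\lesssim\frac{f_i}{f_{i'}}\sqrt{N/\zeta}\quad(i'\le k<i).
\]
If $\lambda_i>\rho\lambda_k$, then $i>k$, and $\|\bs P_k\bs v_i\|$ is at most the norm of the row of $\bs T$ indexed by $i$. If $\lambda_{i'}<\lambda_{k+1}/\rho$, then $i'\le k$, and $\|(\bs I-\bs P_k)\bs v_{i'}\|$ is at most the norm of the column indexed by $i'$. By \eqref{eq:steep}, both norms are $\lesssim N\zeta^{1/2}$, which is negligible.

\emph{Case $k$ regular.} We keep the notation of the proof of Lemma~\ref{lem:basis}(b). By \eqref{eq:p}, $a_k\le1-\alpha/16$. By \eqref{eq:j}, $\sum_{i>k}a_i^2\ge\alpha k\ge1$, so $a_{k+1}\ge N^{-1/2}$. Since $2^jf_i=a_i/(1-a_i)$, we obtain
\[
2^jf_k\le16/\alpha,\qquad2^jf_{k+1}\ge N^{-1/2}.
\]
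If $\lambda_i>\rho\lambda_k$, then $2^jf_i\lesssim\zeta$ by \eqref{eq:steep}. Equation \eqref{eq:span} then gives
\[
\|\bs P_k\bs v_i\|\le\|\bs Y^\top\bs v_i\|/\smin(\bs Y)\lesssim\zeta\sqrt N .
\]
If $\lambda_i<\lambda_{k+1}/\rho$, then $1-a_i\le1/(2^jf_i)\le\zeta\sqrt N$, again by \eqref{eq:steep}. Now
\[
\bs v_i=\bs M^{-1}\bs M\bs v_i=(1-a_i)\bs M^{-1}\bs v_i+\bs Y\bs X^\top\bs v_i ,
\]
and the last term lies in $\cl U_k$. Hence $\|(\bs I-\bs P_k)\bs v_i\|\lesssim\zeta\sqrt N$. Both bounds are negligible.
\end{proof}

\end{document}
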